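# On the smallest factorization width for the non-symmetric semidefinite Procrustes problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-symmetric positive semidefinite Procrustes (NSPSDP) problem asks for a matrix $A$ with $A+A^T\succeq 0$ that minimizes $\|AX-B\|_F$. Baghel, Gillis and Sharma (Linear Algebra Appl. 648, 133–159, 2022) reduced it to the case where $X$ is square, diagonal and nonsingular. We determine, up to an absolute constant factor, how much further it can be reduced by writing $A=UU^T+S$, with $S$ skew-symmetric and $U$ having $p$ columns, without creating non-global local minimizers. Let $\kappa$ be the condition number of $X$, and let $k\ge1$ be the rank of the symmetric part of the solution. For all sufficiently large $\kappa$ and all $k\le p\le k(\log\kappa)^2/1500$, we construct an instance with a non-global local minimizer. Conversely, a width of $(\pi^{-2}+o(1))\,k(\log\kappa)^2$, as $\kappa\to\infty$, always excludes such points. The width given by the existing general theory grows polynomially in $\kappa$. If the data can be fitted exactly, width $k+1$ suffices for every $X$. For the symmetric problem, width one suffices when $k=1$, whereas for $k\ge2$ and large $\kappa$ the threshold has order $k(\log\kappa)^2$, even for data that can be fitted exactly.

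## 1. Introduction

Given $X,B\in\mathbb R^{n,m}$ and a set $\mathcal S\subseteq\mathbb R^{n,n}$, a Procrustes problem seeks the matrix $A\in\mathcal S$ for which $AX$ is closest to $B$. Two choices of $\mathcal S$ arise when a compliance matrix is estimated from forces and displacements. Symmetric positive semidefinite matrices give the positive semidefinite Procrustes (PSDP) problem [4, 14]. Matrices with $A+A^T\succeq0$, which model passive objects, give the NSPSDP problem [1, 8].

The semi-analytical approach of [1, 4] uses the singular value decomposition of $X$ to reduce either problem to one of size $r=\operatorname{rank}(X)$. Gillis and Sicilia [5] later corrected the post-processing step of [1] and showed that the infimum of the NSPSDP problem is always attained. We work throughout with the reduced problems, so that
$$X=\operatorname{diag}(\sigma_1,\dots,\sigma_r)\succ0,\qquad B\in\mathbb R^{r,r},$$
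and the solution is unique.

In [1], the reduced problem is solved by a fast gradient method that needs an eigenvalue decomposition, and hence $O(r^3)$ operations, at each iteration. This takes no advantage of a solution whose symmetric part has low rank. It is therefore natural to continue the reduction with the factorization of Burer and Monteiro [3].

**Factorized NSPSDP problem**: Given a width $p$, solve
$$\min_{U\in\mathbb R^{r,p},\ S=-S^T}\ \|(UU^T+S)X-B\|_F^2. \tag{$\mathcal P_p$}$$

Fixing $S=0$ gives the factorized PSDP problem, which we denote by $(\mathcal P_p^{\rm sym})$. Neither problem has a semidefinite constraint. The matrix $S$ can be eliminated explicitly, and a gradient then costs $O(r^2p)$ operations. However, both problems are nonconvex. We call a local minimizer *spurious* if it is not a global one, and we ask how small $p$ can be before spurious local minimizers appear.

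A factorization of full width was used for the PSDP problem in [14]. For convex objectives in general, rank-deficient second-order critical points are globally optimal [7]. The closest result for smaller widths is due to Zhang [16]. Suppose that the objective is smooth and strongly convex with condition number $c$, and that its minimizer over the semidefinite cone has rank $k\le p$. Then there are no spurious local minimizers when $p>\frac14(c-1)^2k$. See [10] for sharp results of this type, and [9] for guarantees beyond restricted isometry assumptions.

If $X$ has condition number $\kappa$, then $c=\kappa^2$ for our problems, and $c$ is still of order $\kappa$ after the rescaling in Section 2. The resulting width is of order at least $\kappa^2k$. We show that the true worst-case order is $k(\log\kappa)^2$.

### 1.1. Contributions and outline of the paper

We call the data *consistent* if the optimal value is zero. Consider all instances, of any size, such that $X$ has condition number at most $\kappa$ and the symmetric part of the solution has rank at most $k$. The table gives the smallest $p_0\ge k$ such that none of them has a spurious local minimizer at any width $p\ge p_0$. It holds for $\kappa\ge\kappa_0$, where $\kappa_0$ and the implied constants are absolute.

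| | Consistent data | Arbitrary data |
|---|---|---|
| NSPSDP, $k\ge1$ | $k+1$ | $\Theta(k\log^2\kappa)$ |
| PSDP, $k=1$ | $1$ | $1$ |
| PSDP, $k\ge2$ | $\Theta(k\log^2\kappa)$ | $\Theta(k\log^2\kappa)$ |

The upper bounds are explicit and valid for every $\kappa\geq1$. The lower bounds of order $k\log^2\kappa$ are asymptotic, and our proofs require a very large $\kappa_0$.

Section 2 collects the tools. In Section 3, we prove the lower bound for the NSPSDP problem (Theorem 1). In Section 4, we prove the matching upper bound (Theorem 2) and treat consistent data (Theorem 3). Section 5 deals with the PSDP problem (Theorems 4 and 5), and Section 6 gives a $4\times4$ example.

Several ingredients come from earlier work. The upper bounds use the rational functions that explain the eigenvalue decay of solutions of Lyapunov equations [2, 11]. Prescribing both a solution and a critical point, and only then choosing the data, is the strategy of [13]. Sign changes and antipodal pairs were used to create spurious minimizers for other problems in [12, 15].

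**Notation.** We write $\|\cdot\|$ for the spectral or Euclidean norm, $\langle\cdot,\cdot\rangle$ for the trace inner product, $\circ$ for the entrywise product, and $A_H=(A+A^T)/2$. The condition number of $X$ is $\operatorname{cond}(X)$. For a symmetric matrix $W=[w_{ab}]$ with positive entries, we set $\|M\|_W^2=\langle M,W\circ M\rangle$ and $w_{\max}=\max_{a,b}w_{ab}$. Logarithms are natural.

## 2. Preliminary results

We first write both problems as weighted nearness problems. The entrywise decoupling is the one used in [6] for the symmetric Procrustes problem.

**Lemma 1.** *Let $M$ be symmetric and $S$ skew-symmetric.*

1. *Let $w_{ab}=2\sigma_a^2\sigma_b^2/(\sigma_a^2+\sigma_b^2)$ and $C=(BX^{-1})_H$. There is a skew-symmetric matrix $S(M)$, affine in $M$, such that*
$$\|(M+S)X-B\|_F^2=\|M-C\|_W^2+\|(S-S(M))X\|_F^2.$$
2. *Let $w_{ab}=(\sigma_a^2+\sigma_b^2)/2$ and $C_{ab}=(\sigma_bB_{ab}+\sigma_aB_{ba})/(\sigma_a^2+\sigma_b^2)$. Then $\|MX-B\|_F^2-\|M-C\|_W^2$ does not depend on $M$.*

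*In both cases, any symmetric $C$ is obtained by taking $B=CX$.*

*Proof.* Put $E=M+S-BX^{-1}$. As $S$ varies, $E$ ranges over all matrices with $E_H=M-C$. The minimum of $\sigma_b^2E_{ab}^2+\sigma_a^2E_{ba}^2$ subject to $E_{ab}+E_{ba}=2(M-C)_{ab}$ is $2w_{ab}(M-C)_{ab}^2$. Let $S(M)$ be the minimizer of this linear least squares problem. Part 1 then follows from the Pythagorean theorem. Part 2 follows by completing the square in each entry of $M$. ∎

Hence the local minimizers and second-order critical points of either factorized problem correspond to those of
$$g(U)=\|UU^T-C\|_W^2,\qquad U\in\mathbb R^{r,p}.$$
For the NSPSDP problem, we may also replace $U$ by $X^{1/2}U$ and $C$ by $X^{1/2}CX^{1/2}$. This preserves ranks and gives the *rescaled weights*
$$w_{ab}=\frac{2\sigma_a\sigma_b}{\sigma_a^2+\sigma_b^2}=\operatorname{sech}(t_a-t_b),\qquad t_a=\log\sigma_a. \tag{1}$$

The unique minimizer $M_\star=ZZ^T$ of $\|M-C\|_W^2$ over $M\succeq0$ is characterized by
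$$Y_\star:=W\circ(M_\star-C)\succeq0,\qquad Y_\star Z=0. \tag{2}$$
For a given $U$, we use the notation
$$M=UU^T,\qquad \Delta=M-M_\star,\qquad \Xi=W\circ\Delta,\qquad Y=W\circ(M-C)=Y_\star+\Xi .$$
We have $g(U+V)=g(U)+4\langle YU,V\rangle+\mathcal Q(V)+O(\|V\|^3)$, where
$$\mathcal Q(V)=2\langle Y,VV^T\rangle+\|UV^T+VU^T\|_W^2 .$$
Thus $U$ is *critical* if $YU=0$, and *second-order critical* if in addition $\mathcal Q\ge0$. Every local minimizer is second-order critical.

The next lemma is a form of the standard second-order test; compare [7, 16].

**Lemma 2.** *Let $\operatorname{rank}(M_\star)\le k$ and $\lambda=\lambda_{\min}(U^TU)$. If $U$ is critical, then $\|\Delta\|_W^2\le-\langle Y,M_\star\rangle$. If $U$ is second-order critical, then*
$$\|\Delta\|_W^2\le w_{\max}\,\lambda\sqrt k\,\|\Delta\|_F. \tag{3}$$
*In particular, a second-order critical point of rank less than $p$ satisfies $UU^T=M_\star$.*

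*Proof.* Since $YM=Y_\star M_\star=0$,
$$\|\Delta\|_W^2=\langle Y-Y_\star,M-M_\star\rangle=-\langle Y,M_\star\rangle-\langle Y_\star,M\rangle\le-\langle Y,M_\star\rangle.$$
Let $\rho$ be a unit vector with $\|U\rho\|^2=\lambda$, and let $P$ be the orthogonal projector onto $\operatorname{null}(U^T)$. For $v=Pv$, we have
$$0\le\mathcal Q(v\rho^T)\le2v^TYv+2w_{\max}\lambda\|v\|^2.$$
Hence $Y=PYP\succeq-w_{\max}\lambda P$. The matrix $PM_\star P=-P\Delta P$ has rank at most $k$, so its trace is at most $\sqrt k\|\Delta\|_F$. This gives (3). ∎

Since $g(UO)=g(U)$ for orthogonal $O$, the form $\mathcal Q$ need only be tested on the subspace $\mathcal H=\{V:\ U^TV\text{ is symmetric}\}$.

**Lemma 3.** *Let $U$ be critical and of rank $p$. Then $\mathcal H$ contains no nonzero matrix $UT$ with $T^T=-T$. If $\mathcal Q$ is positive definite on $\mathcal H$, then $U$ is a local minimizer of $g$.*

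*Proof.* If $UT\in\mathcal H$ and $T^T=-T$, then $(U^TU)T+T(U^TU)=0$, so $T=0$. Given $U'$, choose an orthogonal $O$ that minimizes $\|U'O-U\|_F$. Then $U^TU'O$ is symmetric, so $V=U'O-U$ belongs to $\mathcal H$, and $\|V\|_F\le\|U'-U\|_F$. Therefore $g(U')=g(U+V)\ge g(U)$ for $U'$ close to $U$. ∎

The following lemma allows us to choose $U$ and $Z$ first and the data afterwards.

**Lemma 4.** *Let $U\in\mathbb R^{r,p}$ and $Z\in\mathbb R^{r,k}$, with $p\ge k\ge1$, be such that $[U\ Z]$ has full column rank. Let $\Xi=W\circ(UU^T-ZZ^T)$, and assume that*

- *(a) $U^T\Xi Z=0$,*
- *(b) $U^T\Xi U\prec0$, and*
- *(c) for all symmetric $K\in\mathbb R^{p,p}$ and all nonzero $R\in\mathbb R^{k,p}$,*
$$\|UKU^T+ZRU^T+UR^TZ^T\|_W^2+2\operatorname{trace}(R^TZ^T\Xi ZR)>0.$$

*Then there is a symmetric $C$ for which $M_\star=ZZ^T$ and $U$ is a spurious local minimizer of $g$.*

*Proof.* Let $\Pi$ be the orthogonal projector onto $\operatorname{null}([U\ Z]^T)$. For $\tau\geq0$, put
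$$Y_\star=\Xi U(-U^T\Xi U)^{-1}U^T\Xi+\tau\Pi,$$
and define $C$ by $W\circ(ZZ^T-C)=Y_\star$. By (a) and (b), the conditions (2) hold. Moreover $Y_\star U=-\Xi U$, so $YU=0$.

We have $\mathcal Q(V)=\mathcal Q_0(V)+2\tau\|\Pi V\|_F^2$, where $\mathcal Q_0$ does not depend on $\tau$. If $\Pi V=0$, then $V=UT+ZR$, and $\mathcal Q_0(V)$ is the expression in (c) with $K=T+T^T$. It is positive unless $R=0$ and $K=0$. By the first part of Lemma 3, $\mathcal Q_0$ is therefore positive definite on $\{V\in\mathcal H:\Pi V=0\}$.

By compactness of the unit sphere of $\mathcal H$, the form $\mathcal Q$ is positive definite on $\mathcal H$ for large $\tau$. Thus $U$ is a local minimizer. It is not global, because $UU^T\ne M_\star$ and $p\ge k$. ∎

The factor $\log^2\kappa$ comes from the next two lemmas. The first is the bound on Zolotarev's rational functions.

**Lemma 5** [2, Section 3]**.** *Let $0<a\le b$ and $\nu\ge1$. There are $s_1,\dots,s_\nu>0$ such that $\varphi(d)=\prod_{i=1}^\nu\frac{d-s_i}{d+s_i}$ satisfies*
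$$\max_{d\in[a,b]}\varphi(d)^2\le4\exp\left(-\frac{\pi^2\nu}{\log(4b/a)}\right).$$

We use it together with the identity behind the alternating direction implicit iteration,
$$1-\varphi(d)\varphi(d')=(d+d')\sum_{i=1}^\nu\psi_i(d)\psi_i(d'),\qquad \psi_i(d)=\frac{\sqrt{2s_i}}{d+s_i}\prod_{l<i}\frac{d-s_l}{d+s_l}. \tag{4}$$
For $\nu=1$ this is a direct computation, and the general case follows by telescoping.

**Lemma 6.** *Let $0<h\le\pi$, and let $t_1,\dots,t_N$ be distinct points of a translate of $h\mathbb Z$. Then $[\operatorname{sech}(t_a-t_b)]\succeq e^{-\pi^2/(2h)}I$.*

*Proof.* The matrix is a principal submatrix of a Toeplitz matrix, so it suffices to bound the symbol from below. By Poisson summation, for $|\theta|\le\pi$,
$$\sum_{j\in\mathbb Z}\operatorname{sech}(hj)e^{ij\theta}=\frac\pi h\sum_{j\in\mathbb Z}\operatorname{sech}\frac{\pi(\theta+2\pi j)}{2h}\ge\operatorname{sech}\frac{\pi^2}{2h}\ge e^{-\pi^2/(2h)}.\qquad∎$$

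The last lemma will make our lower bound uniform in $k$.

**Lemma 7.** *For every $k\ge1$, there are orthogonal matrices $O_1,\dots,O_4\in\mathbb R^{k,k}$ such that*
$$\sum_{l=1}^4\|RO_l^T+O_lR^T\|_F^2\ge2\|R\|_F^2\quad\text{for all }R\in\mathbb R^{k,k}.$$

*Proof.* For even $k$, take $O_l=J_l\otimes I_{k/2}$, where $J_1,\dots,J_4$ are
$$\begin{bmatrix}1&0\\0&1\end{bmatrix},\quad\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$
The matrices $J_l/\sqrt2$ form an orthonormal basis of $\mathbb R^{2,2}$, and each summand is the same quadratic form evaluated at $J_l$. The sum is therefore unchanged if the $J_l$ are replaced by the four matrices $\sqrt2\,e_ie_j^T$. Partition $R$ into blocks $R_{ij}$, $i,j\in\{1,2\}$. The off-diagonal blocks of the term $(i,j)$ contribute $4\|R_{3-i,j}\|_F^2$, so the sum is at least $4\|R\|_F^2$.

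For odd $k$, take $O_l=\operatorname{diag}(O_l',1)$, where the $O'_l$ are the matrices for $k-1$, and write $R=\begin{bmatrix}R'&x\\y^T&\xi\end{bmatrix}$. The diagonal blocks contribute at least $4\|R'\|_F^2+16\xi^2$. Since $\|\sum_lJ_l\|=2\sqrt2$, the other blocks contribute
$$2\sum_l\|x+O_l'y\|^2\ge(8-4\sqrt2)(\|x\|^2+\|y\|^2)\geq 2(\|x\|^2+\|y\|^2).\qquad∎$$

## 3. NSPSDP problem: A lower bound on the width

In this section, we construct spurious local minimizers of large width. The rows of $U$ and $Z$ are of two kinds. Closely spaced singular values carry many small columns of $U$, and make it possible to satisfy condition (b) of Lemma 4. Eight isolated singular values carry large blocks of $Z$, which make every move towards $Z$ costly and give condition (c). A reflection symmetry gives condition (a).

**Theorem 1.** *There is an absolute constant $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, and let $k\ge1$ and $p$ be integers such that*
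$$k\le p\le\frac{k\log^2\kappa}{1500}.$$
*Then there are $X$ and $B$ of size $r=O(k\log^2\kappa)$, with $\operatorname{cond}(X)=\kappa$, such that the symmetric part of the solution of the NSPSDP problem has rank $k$ and $(\mathcal P_p)$ has a spurious local minimizer.*

*Proof.* We use the rescaled weights (1) and verify the assumptions of Lemma 4. Put
$$L=\log\kappa,\qquad q=\left\lfloor\frac{L^2}{1500}\right\rfloor,\qquad h=\frac{32\pi^2}{L},\qquad\delta=e^{-\pi^2/(2h)}=e^{-L/64},$$
$$\eta=\frac{\delta^2}{64q^2},\qquad\gamma=\sqrt{1+\eta^2},\qquad a=\sqrt{2\eta},\qquad b=\sqrt{8\eta/\delta}.$$
Note that $\eta^2=e^{-L/16}/(64q^2)^2$ and $1/16<0.07$. Hence we can choose $\kappa_0$ so that, for all $\kappa\geq\kappa_0$, we have $q\ge1$, $h\le\pi$ and
$$1250\,e^{-0.07L}\le\eta^2. \tag{5}$$
In particular, $\eta\le1/64$. Let $p'=p-k\le qk$, and define $E_1,\dots,E_q\in\mathbb R^{p',k}$ by $[E_1\ \cdots\ E_q]=[I_{p'}\ 0]$. The matrices $E_jE_j^T$ are mutually orthogonal projectors whose sum is $I_{p'}$.

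*The construction.* We divide the rows into groups $\alpha$. All rows of a group have the same singular value $e^{t_\alpha}$, and $U_\alpha$, $Z_\alpha$ denote the corresponding row blocks.

There are eight *outer* groups $\alpha=(l,\pm)$, $1\le l\le4$. With $O_l$ as in Lemma 7, they are given by
$$t_\alpha=\pm\big(0.5-0.07(l-1)\big)L,\qquad U_\alpha=\begin{bmatrix}O_l&0\\0&\sqrt\eta\,I_{p'}\end{bmatrix},\qquad Z_\alpha=\pm\begin{bmatrix}\gamma I_k\\0\end{bmatrix}.$$
There are $2q$ *inner* groups $\alpha=(j,\pm)$, $1\le j\le q$, given by
$$t_\alpha=\pm(j-\tfrac12)h,\qquad U_\alpha=\begin{bmatrix}0&aE_j^T\end{bmatrix},\qquad Z_\alpha=\pm bI_k.$$
Then $r=8p+2qk$ and $\operatorname{cond}(X)=\kappa$. The two outer groups $(1,\pm)$ already show that $[U\ Z]$ has full column rank.

With $w_{\alpha\beta}=\operatorname{sech}(t_\alpha-t_\beta)$, $N_\alpha=[U_\alpha\ Z_\alpha]$ and $J=\operatorname{diag}(I_p,-I_k)$, we have
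$$[U\ Z]^T\,\Xi\,[U\ Z]=\sum_{\alpha,\beta}w_{\alpha\beta}\,N_\alpha^TN_\alpha\,J\,N_\beta^TN_\beta. \tag{6}$$

*Condition (a).* The off-diagonal block of (6) is
$$U^T\Xi Z=\sum_{\alpha,\beta}w_{\alpha\beta}\,U_\alpha^T\big(U_\alpha U_\beta^T-Z_\alpha Z_\beta^T\big)Z_\beta.$$
Reversing the sign labels of both $\alpha$ and $\beta$ preserves $w_{\alpha\beta}$, $U_\alpha$ and $U_\beta$, and negates $Z_\alpha$ and $Z_\beta$. The terms therefore cancel in pairs.

*Condition (b).* We split the sum (6) into three parts: the terms where $\alpha=\beta$ is outer, the terms where both groups are inner, and the remainder.

Since $qh\le0.22L$, each outer point $t_\alpha$ is at distance at least $0.07L$ from all the other points. Also, $\|N_\alpha\|^2\le3$ for outer groups, and $\|N_\alpha\|^2\le a^2+b^2\le1/(2q)$ for inner groups. Thus $\sum_\alpha\|N_\alpha\|^2\le25$. By (5), the remainder has norm at most
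$$2e^{-0.07L}\cdot25^2\le\eta^2.$$

The outer terms contribute $8\operatorname{diag}(-\eta^2I_k,\ \eta^2I_{p'})$ to $U^T\Xi U$.

The inner terms affect only the trailing $p'\times p'$ block. For $x\in\mathbb R^{p'}$, put $y_{(j,\pm)}=\pm E_j^Tx$, so that $\sum_\alpha\|y_\alpha\|^2=2\|x\|^2$. By Lemma 6, their contribution to the quadratic form at $x$ is at most
$$4a^4\|x\|^2-a^2b^2\sum_{\alpha,\beta\text{ inner}}w_{\alpha\beta}\,y_\alpha^Ty_\beta\le(4a^4-2a^2b^2\delta)\|x\|^2=-16\eta^2\|x\|^2.$$
Adding the three parts gives $U^T\Xi U\preceq-7\eta^2I_p$.

*Condition (c).* The outer terms contribute $-8\gamma^2\eta^2I_k\succeq-16\eta^2I_k$ to $Z^T\Xi Z$. The inner terms contribute
$$\sum_{\alpha,\beta\text{ inner}}w_{\alpha\beta}\big(Z_\alpha^TU_\alpha U_\beta^TZ_\beta-b^4I_k\big)\succeq-4q^2b^4I_k=-4\eta I_k,$$
because the matrix of inner weights is positive semidefinite and has entries at most one. Including the remainder, we get
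$$Z^T\Xi Z\succeq-(4\eta+17\eta^2)I_k\succeq-5\eta I_k. \tag{7}$$

Now let $\dot M=UKU^T+ZRU^T+UR^TZ^T$. Partition $K$ and $R=[R_1\ R_2]$ according to $p=k+p'$. The diagonal block of $\dot M$ for the outer group $(l,\pm)$ is
$$\begin{bmatrix}O_lK_{11}O_l^T\pm\gamma(R_1O_l^T+O_lR_1^T)&\sqrt\eta\,(O_lK_{12}\pm\gamma R_2)\\ \sqrt\eta\,(O_lK_{12}\pm\gamma R_2)^T&\eta K_{22}\end{bmatrix}.$$
These blocks have weight one, and all other weights are positive. The parallelogram law and Lemma 7 give
$$\|\dot M\|_W^2\ge\sum_{l=1}^4\Big(2\|R_1O_l^T+O_lR_1^T\|_F^2+4\eta\|R_2\|_F^2\Big)\ge4\|R_1\|_F^2+16\eta\|R_2\|_F^2\ge16\eta\|R\|_F^2.$$
In view of (7), the expression in (c) is at least $6\eta\|R\|_F^2$.

Lemma 4 now provides a matrix $C$. Undoing the rescaling, the required data are $X$ and $B=X^{-1/2}CX^{1/2}$. ∎

**Remark 1.** These minimizers are close to optimal in value. By (7), the gap is
$$-2\operatorname{trace}(Z^T\Xi Z)-\|\Delta\|_W^2\le10k\eta.$$
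Theorem 1 therefore concerns the computation of the exact solution. It does not rule out good approximate solutions at smaller widths.

## 4. NSPSDP problem: A matching upper bound

By Lemma 2, a non-optimal second-order critical point cannot have a very small singular value. We now show that the first-order condition forces such a singular value once the width is large enough.

**Theorem 2.** *Let $\operatorname{cond}(X)\le\kappa$, and let the symmetric part of the solution of the NSPSDP problem have rank at most $k$, where $k\geq1$. Define*
$$\nu=\left\lceil\frac1{\pi^2}\,\log(4\kappa^2)\,\log\big(12\sqrt\kappa\,(1+\log\kappa)\big)\right\rceil.$$
*If $p>(\nu+1)k$, then every second-order critical point of $(\mathcal P_p)$ is a global minimizer.*

*Proof.* We use the rescaled weights (1), which lie in $[1/\kappa,1]$, and put $L=\log\kappa$. Let $U$ be second-order critical, and let $\lambda=\lambda_{\min}(U^TU)$. By Lemma 2, we may assume that $U$ has rank $p$. Since $\|\Delta\|_F\le\sqrt\kappa\|\Delta\|_W$, inequality (3) gives
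$$\|\Delta\|_W\le\sqrt{\kappa k}\,\lambda. \tag{8}$$

Apply Lemma 5 to the smallest interval containing the eigenvalues of $X^2$. The diagonal matrix $\Phi=\varphi(X^2)$ satisfies
$$\|\Phi\|^2\le\zeta:=\frac1{3\sqrt\kappa\,(1+L)}\le\frac13.$$
Let $K_i=\sqrt2\,X\psi_i(X^2)$. By (1) and (4),
$$w_{ab}(1-\Phi_{aa}\Phi_{bb})=\sum_{i=1}^\nu(K_i)_{aa}(K_i)_{bb},\qquad\text{and hence}\qquad\Xi-\Phi\,\Xi\,\Phi=\sum_{i=1}^\nu K_i\Delta K_i. \tag{9}$$

Since $p>(\nu+1)k$, there is a unit vector $x\in\operatorname{range}(U)$ such that

- $Z^TK_ix=0$ for $i=1,\dots,\nu$, and
- $\Phi x$ is orthogonal to $k$ orthonormal eigenvectors of $\Xi$ whose eigenvalues have the largest moduli.

The remaining eigenvalues of $\Xi$ have modulus at most $\|\Xi\|_F/\sqrt{k+1}$, and $\|\Xi\|_F\le\|\Delta\|_W$ because $w_{\max}\leq1$. Moreover $Yx=0$, so $x^T\Xi x=-x^TY_\star x\le0$. Thus (9) yields
$$\sum_ix^TK_iMK_ix=x^T\Xi x-x^T\Phi\,\Xi\,\Phi x\le\frac{\zeta\,\|\Delta\|_W}{\sqrt{k+1}}. \tag{10}$$

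On the other hand, $M\succeq\lambda xx^T$. By (9), the left-hand side of (10) is therefore at least
$$\lambda\sum_i(x^TK_ix)^2=\lambda\sum_{a,b}w_{ab}(1-\Phi_{aa}\Phi_{bb})\,x_a^2x_b^2\ge\frac{2\lambda}3\sum_{a,b}w_{ab}\,x_a^2x_b^2.$$
Divide the indices into at most $1+L$ classes such that $|t_a-t_b|\le1$ within each class. Within a class, $w_{ab}\ge\operatorname{sech}(1)>1/2$. Since $\sum_ax_a^2=1$, the Cauchy–Schwarz inequality shows that the last sum is at least $1/(2(1+L))$. Hence
$$\lambda\le\frac{3(1+L)\zeta}{\sqrt{k+1}}\,\|\Delta\|_W=\frac{\|\Delta\|_W}{\sqrt{\kappa(k+1)}}.$$
Together with (8), this forces $\Delta=0$. ∎

Since $\nu=(\pi^{-2}+o(1))\log^2\kappa$, Theorems 1 and 2 agree up to a constant factor. For $\kappa=10^6$, the value used in the ill-conditioned tests of [1], Theorem 2 asks for $p>37k$. The bound of [16] asks for more than $6\cdot10^{10}k$, even with the rescaled weights.

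The instances of Theorem 1 have a nonzero residual. The next result shows that this is unavoidable when $p>k$.

**Theorem 3.** *Let $k\geq1$.*

1. *Suppose that $B=AX$, where $A_H\succeq0$ has rank at most $k$. If $p\ge k+1$, then every second-order critical point of $(\mathcal P_p)$ is a global minimizer.*
2. *For every $\kappa\ge16$, there is such an instance with $\operatorname{cond}(X)=\kappa$ for which $(\mathcal P_k)$ has a spurious local minimizer.*

*Proof.* For part 1, we use the weights of Lemma 1(1). Here $M_\star=C$ and $Y_\star=0$, so that $2\Delta=X^{-2}Y+YX^{-2}$. If $YU=0$, then $U^T\Delta U=0$, that is,
$$(U^TU)^2=U^TM_\star U.$$
Thus $\operatorname{rank}(U)\le k<p$, and Lemma 2 applies.

For part 2, take $X=\operatorname{diag}(I_k,\kappa I_k)$ and, in the rescaled form, $C=\begin{bmatrix}I&I\\I&I\end{bmatrix}$. Let $U_1,U_2\in\mathbb R^{k,k}$ be the row blocks of $U$, and let $\omega=2\kappa/(1+\kappa^2)<1/8$. Then
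$$g(U)=\|U_1U_1^T-I\|_F^2+\|U_2U_2^T-I\|_F^2+2\omega\|U_1U_2^T-I\|_F^2.$$
This coercive function has a minimizer on the closed set $\{\det(U_1U_2^T)\le0\}$, where it is positive. It equals $8\omega<1$ at $U_1=I$, $U_2=\operatorname{diag}(-1,1,\dots,1)$, and it is at least one whenever $U_1$ or $U_2$ is singular. The minimizer is therefore an interior point of the set, and hence a spurious local minimizer. ∎

## 5. On the symmetric PSDP problem

In this section, $w_{ab}=(\sigma_a^2+\sigma_b^2)/2$, so that
$$X^2\Delta+\Delta X^2=2(Y-Y_\star). \tag{11}$$
The exceptional case is now that of rank one, and consistency of the data does not lower the order of the threshold. We start with the upper bounds.

**Theorem 4.** *Let $\operatorname{cond}(X)\le\kappa$, and let the solution of the PSDP problem have rank at most $k$, where $k\geq1$. Every second-order critical point of $(\mathcal P^{\rm sym}_p)$ is a global minimizer in each of the following cases:*

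1. *$k=1$ and $p\ge1$;*
2. *$p>(\nu+2)k$, where $\nu=\lceil\pi^{-2}\log^2(4\kappa^2)\rceil$.*

*Proof.* Let $U$ be second-order critical. The space $\mathcal W=\operatorname{range}([U\ Z])$ contains the range of $\Delta$.

*Case 1.* Suppose that $\Delta\ne0$. By Lemma 2, $M_\star=zz^T$ with $z^TYz<0$. Since $YU=0$, it follows that $z\notin\operatorname{range}(U)$ and that $y^TYy\le0$ for all $y\in\mathcal W$.

An eigenvector $y$ of $\Delta$ with eigenvalue $\mu>0$ would lie in $\mathcal W$, and (11) would give $\mu\|Xy\|^2=y^T(Y-Y_\star)y\le0$. Hence $UU^T\preceq zz^T$. As $z\notin\operatorname{range}(U)$, this implies $U=0$. Lemma 2 then gives $\Delta=0$, a contradiction.

*Case 2.* We may assume that $U$ has rank $p$. With $\lambda=\lambda_{\min}(U^TU)$, inequality (3) gives
$$\|\Delta\|_F\le\kappa^2\sqrt k\,\lambda. \tag{12}$$
Let $D$ be the orthogonal compression of $X^2$ to $\mathcal W$. Its condition number is at most $\kappa^2$, so Lemma 5 gives $\Phi=\varphi(D)$ with $\|\Phi\|^2\le\kappa^{-2}$. Let $x\in\mathcal W$ and $y_i=\psi_i(D)x$. Applying (4) in an eigenbasis of $D$, and then (11), we obtain
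$$x^T\Delta x-(\Phi x)^T\Delta(\Phi x)=2\sum_{i=1}^\nu y_i^T(Y-Y_\star)y_i. \tag{13}$$

The range of $U$ has codimension at most $k$ in $\mathcal W$. Since $p>(\nu+2)k$, there is a unit vector $x\in\operatorname{range}(U)$ such that

- $y_i\in\operatorname{range}(U)$ for $i=1,\dots,\nu$,
- $Z^Tx=0$, and
- $\Phi x$ is orthogonal to $k$ orthonormal eigenvectors of $\Delta$ whose eigenvalues have the largest moduli.

For this $x$, the right-hand side of (13) is nonpositive. Therefore
$$\lambda\le x^TMx=x^T\Delta x\le\frac{\|\Delta\|_F}{\kappa^2\sqrt{k+1}}.$$
Together with (12), this forces $\Delta=0$. ∎

The next result shows that the second bound has the correct order for every $k\ge2$. In contrast with Remark 1, the spurious minimizers fit the data hardly better than the zero matrix.

**Theorem 5.** *There is an absolute constant $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, and let $k\ge2$ and $p$ be integers with $k\le p\le k(\log^2\kappa)/1500$. Then there are $X$ with $\operatorname{cond}(X)\le\kappa$, and $M_\star\succeq0$ of rank at most $k$, such that $(\mathcal P_p^{\rm sym})$ with $B=M_\star X$ has a local minimizer $U$ satisfying*
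$$\|UU^TX-B\|_F\ge0.99\,\|B\|_F>0.$$

*Proof.* We construct $Y$ first, then $\Delta$, and finally $M$ and $M_\star$. Throughout, $\kappa$ is sufficiently large and the constants in $O(\cdot)$ are absolute. Put
$$L=\log\kappa,\qquad\ell=\lfloor k/2\rfloor,\qquad q=\left\lfloor\frac{L^2}{50\pi^2}\right\rfloor,\qquad h=\frac{5\pi^2}L,\qquad\mu^2=15\,\kappa^{-1.7}.$$
Then $h\le\pi$ and $q\le\kappa^{0.1}$. We also have $p\le\ell q$, because $\ell\ge k/3$ and $150\pi^2<1500$.

*The construction.* Let $r=2\ell+p$. We use the index $0$ for the first $2\ell$ coordinates and the index $1$ for the last $p$. Assign distinct pairs $(i(a),j(a))\in\{1,\dots,\ell\}\times\{0,\dots,q-1\}$ to the last $p$ coordinates $a$, and set
$$\sigma_a=\kappa e^{-j(a)h}\in[\kappa^{0.9},\kappa].$$
Let $X_1$ be the diagonal matrix of these values, and let $E\in\mathbb R^{p,\ell}$ have rows $\mu\sigma_ae_{i(a)}^T$. Define
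$$X=\operatorname{diag}(I_\ell,2I_\ell,X_1),\qquad F_+=\begin{bmatrix}I_\ell\\0\\E\end{bmatrix},\qquad F_-=\begin{bmatrix}2I_\ell\\I_\ell\\0\end{bmatrix},\qquad Y=F_+F_+^T-F_-F_-^T.$$
Write $F=[F_+\ F_-]$, and let $F_0$, $F_1$ be its row blocks. The block $F_0$ is invertible, and $\|F_0^{-1}\|=O(1)$.

Define $\Delta$ by $W\circ\Delta=Y$. Then
$$\Delta_{00}=-\begin{bmatrix}3&4/5\\4/5&1/4\end{bmatrix}\otimes I_\ell\prec0,\qquad\Delta_{10}=\begin{bmatrix}2(I+X_1^2)^{-1}E&0\end{bmatrix}.$$
The $(a,b)$ entry of $\Delta_{11}$ is $\mu^2\operatorname{sech}\big((j(a)-j(b))h\big)$ if $i(a)=i(b)$, and zero otherwise. Lemma 6 and a row-sum bound give
$$15\,\kappa^{-1.8}I=\mu^2\kappa^{-0.1}I\preceq\Delta_{11}\preceq\mu^2qI. \tag{14}$$
The columns of $E$ are orthogonal, so $\|E\|^2\le\mu^2q\kappa^2=O(\kappa^{0.4})$. Hence
$$\|F\|=O(\kappa^{0.2}),\qquad\|\Delta_{10}\|+\|\Delta_{11}\|=O(\kappa^{-1.6}). \tag{15}$$
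It follows that $F^T\Delta F=F_0^T\Delta_{00}F_0+O(\kappa^{-1.2})$ is negative definite, with an inverse of norm $O(1)$. Set
$$M_\star=\Delta F(-F^T\Delta F)^{-1}F^T\Delta,\qquad M=\Delta+M_\star.$$

The matrix $M_\star$ is positive semidefinite of rank $2\ell$. Moreover, $MF=0$ and $M_{11}\succeq\Delta_{11}\succ0$. Every vector is the sum of a vector in $\operatorname{range}(F)$ and one supported on the last $p$ coordinates. Thus $M\succeq0$ has rank $p$, and we can write $M=UU^T$ with $U\in\mathbb R^{r,p}$ and $\operatorname{range}(U)=\operatorname{null}(F^T)$.

For $B=M_\star X$, we have $C=M_\star$ and $W\circ(M-C)=Y$. Since $YU=0$, the point $U$ is critical.

*Local minimality.* Let $\dot M=UV^T+VU^T$. The last $p$ columns of $F_-^T\dot M$ equal $F_-^TVU_1^T$, where $U_1$ is square and $U_1U_1^T=M_{11}$. The matrix $F_-$ is supported on the first $2\ell$ rows, and $\|F_-\|^2=5$. Using (14), we get
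$$\|\dot M\|_W^2\ge\kappa^{1.8}\|\dot M_{01}\|_F^2\ge\frac{\kappa^{1.8}}5\|F_-^TVU_1^T\|_F^2\ge3\|F_-^TV\|_F^2.$$
Therefore
$$\mathcal Q(V)\ge2\|F_+^TV\|_F^2+\|F_-^TV\|_F^2.$$
If $\mathcal Q(V)=0$, then $V=UT$ for some $T$, and $\mathcal Q(V)=\|U(T+T^T)U^T\|_W^2$ shows that $T$ is skew-symmetric. By Lemma 3, $U$ is a local minimizer.

*The residual.* By (15), the last $p$ rows of $\Delta F$ have norm $O(\kappa^{-1.4})$, so $\|M_{11}\|=O(\kappa^{-1.6})$. From $F^TU=0$ we get $U_0=-F_0^{-T}F_1^TU_1$, and hence $\|M\|=O(\kappa^{-1.2})$. Consequently,
$$\|MX\|_F^2\le p\,\kappa^2\|M\|^2=O(\ell\,\kappa^{-0.3}).$$
On the other hand, $\|MX-B\|_F^2=\|\Delta\|_W^2\ge9\ell$. The claim now follows from $\|B\|_F\le\|MX-B\|_F+\|MX\|_F$ and $M_\star\neq0$. ∎

## 6. Numerical example

The difference between consistent and inconsistent data in the NSPSDP problem is already visible for $r=4$. Let $X=\operatorname{diag}(1,20,400,8000)$ and, with the rescaled weights (1), take
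$$U=\begin{bmatrix}1&0\\0&1\\0&1\\1&0\end{bmatrix},\qquad Z=\sqrt{\frac32}\begin{bmatrix}-1\\-1\\1\\1\end{bmatrix}.$$
Reversing the order of the coordinates preserves $\Xi$ and $U$ and negates $Z$, so $U^T\Xi Z=0$. To three decimals,
$$U^T\Xi U=\begin{bmatrix}-0.999&-0.284\\-0.284&-0.501\end{bmatrix}\prec0,\qquad Z^T\Xi Z=-4.693.$$
For $R=[R_1\ R_2]$, the diagonal entries of $UKU^T+ZRU^T+UR^TZ^T$ are $K_{ii}\pm\sqrt6R_i$, $i=1,2$. Their squares sum to at least $12\|R\|^2$. Since $12>2\cdot4.7$, condition (c) holds.

Lemma 4 thus gives a matrix $B$ for which the symmetric part of the solution has rank one and $(\mathcal P_2)$ has a spurious local minimizer. By Theorems 3 and 4, no such example exists for consistent data or for the PSDP problem.

## 7. Conclusion

We have determined how far the size reduction of [1] can be continued by factorizing the symmetric part of the unknown. For large $\kappa$, the worst-case width needed to exclude spurious local minimizers is of order $k\log^2\kappa$ (Theorems 1 and 2). It drops to $k+1$ for consistent data (Theorem 3). For the PSDP problem, the order $k\log^2\kappa$ holds for every $k\ge2$, even for consistent data, while width one suffices for $k=1$ (Theorems 4 and 5).

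We have not determined the leading constants, nor bounded the number of iterations that a local method needs. We also do not know whether the NSPSDP problem has spurious minimizers of width $\Theta(k\log^2\kappa)$ whose values are far from optimal.
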